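# Conditional Random Fields and Label Dominance: When Can the Model Be Believed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can be concluded when a Conditional Random Field (CRF) reports a dominant label, that is, one with probability above one half, and the true label distribution is arbitrary. The answer is governed by a number $\kappa$ attached to the factor graph, which measures how well a sum of factor terms can count connected components. If the minimiser of the log loss gives a label probability $p$, the true error of that label is at most $\kappa\ln(1/p)$, and this constant is optimal for every factor graph. The label is Bayes optimal once its fitted odds exceed $\kappa$. At odds below $\kappa-1$ it can have true probability zero.

We show that $\kappa=1$ exactly for decomposable models, so a dominant label of a fitted chain is always the Bayes label. On cycles $\kappa<2$, while on ladders and grids it grows linearly with the number of sites. For confident predictions, mixing in the hinge loss with weight $1-\alpha$ changes the optimal constant to $\alpha\kappa$.

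## 1 Introduction

Conditional Random Fields (CRFs) [10] and Support Vector Machines (SVMs) [4] can be built on the same factor graph and used to predict the same structured labels. Only the CRF also says how likely its prediction is. Shi, Reid and Caetano [16, 17] rely on this when studying their hybrid of the log and hinge losses. Their analysis turns on whether the true distribution has a *dominant* label. As that distribution is unknown, in their text chunking experiment they fit a chain CRF and count the sentences on which the fit has one. The true tag sequences need not form a Markov chain, however, and a misspecified model can be confidently wrong.

We therefore ask whether dominance *in the fitted model* certifies anything about the truth, and how the answer depends on the graph and the loss. After fixing notation (§2) we define a constant $\kappa$ for each factor graph and show that it bounds the overconfidence of the log loss (§3.1). The corresponding constant for the hybrid loss is $\alpha\kappa$ (§3.2). Our main result is that these constants are optimal on every factor graph (§3.3). We then extend the guarantee to models that only approximately minimise the log loss (§3.4). Finally, we evaluate $\kappa$ on standard structures and find that chains can be believed, whereas even two coupled chains cannot (§4).

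## 2 Losses for Structured Prediction

A label is a tuple $y=(y_v)_{v\in V}$ over a set $V$ of $n$ *sites*, each with a finite alphabet. The set $\mathcal Y$ of labels has at least two elements. A *structure* $\mathcal C$ is a family of subsets of $V$, called *factors*, that covers $V$. Its graph $G$ joins two sites when they share a factor. The structure is *decomposable* if $G$ is chordal and each clique of $G$ lies in a factor [11]. Chains, trees and higher order chains are decomposable.

A score function is *local* if it has the form $f(y)=\sum_{C\in\mathcal C}f_C(y_C)$. Two measures on $\mathcal Y$, possibly signed, *match* if they have the same marginal on every factor. Equivalently, they give the same integral to every local function.

We allow the terms $f_C$ to depend on the observation $x$ in any way. Risks can then be minimised separately at each $x$, so we drop $x$ until §3.4 and write $q$ for the true conditional distribution. Nothing is assumed about $q$. We call $y$ *the Bayes label* if it is the unique maximiser of $q$.

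### 2.1 Probabilistic Models and Their Fits

A local score $f$ defines the CRF $p(y)\propto e^{f(y)}$ and the margins $M(f,y)=f(y)-\max_{y'\ne y}f(y')$. The hybrid loss of [16] is

$$\ell_\alpha(f,y)=-\alpha\ln p(y)+(1-\alpha)\,[1-M(f,y)]_+ .$$

For $\alpha\in(0,1]$ we call $p$ the *$\alpha$-fit* to $q$ if $f$ minimises $\mathbb E_{y\sim q}\,\ell_\alpha(f,y)$ among local scores. This risk is convex, and strictly so modulo constants, so the fit is unique. It exists whenever $q$ is positive. The $1$-fit is the maximum likelihood CRF, which is the CRF that matches $q$.

## 3 Dominance in the Fitted Model

The known consistency results based on dominance assume it of the true distribution. This is the case for the multiclass hinge loss [12], for max-margin losses built on a distance [14] and for prediction by marginal modes [5]. Such an assumption cannot be checked from the output of the model.

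Closer to our question is the work of Nueve et al. [15] on losses that elicit the mean of a polytope embedding of the labels. They show that in low dimension the predicted label can have probability zero. They also show that each vertex has a neighbourhood in which predictions are correct, and point out that membership of such a region can be checked without knowing $q$. Their explicit conditions are for cubes and permutahedra. In statistics, bounds on one cell of a table with given marginals can be posed as a linear program [8], and have a closed form for decomposable structures [6, 9]; see [20] for extensions. We know of no earlier sharp comparison between such a cell and its *fitted* value on a structure with loops.

To state ours, let $c(S)$ be the number of connected components that $S\subseteq V$ induces in $G$, with $c(\emptyset)=0$. Call a set function *local* if it has the form $\Phi(S)=\sum_C\Phi_C(S\cap C)$. The *overconfidence constant* of $\mathcal C$ is

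$$\kappa=\min\{K:\ c(S)\le\Phi(S)\le K\,c(S)\ \text{ for all } S\subseteq V,\text{ for some local }\Phi\}.\tag{1}$$

This is a linear program that does not involve the alphabets or $q$. Taking $\Phi(S)=|S|$ shows that $1\le\kappa\le n$. A factor meets at most one component of $S$, so a local $\Phi$ with $\Phi(\emptyset)=0$ is additive over components. It is therefore enough to impose (1) on $\emptyset$ and on connected sets.

From now on we fix a label $y^*$ and write $p_*=p(y^*)$, $q_*=q(y^*)$ and $S(y)=\{v:y_v\ne y_v^*\}$. The *fitted odds* of $y^*$ are $p_*/(1-p_*)$.

### 3.1 Overconfidence of the Log Loss

**Theorem 1.** *Let $p$ be the $1$-fit to $q$. Then every label $y^*$ satisfies*

$$1-q_*\le\kappa\ln(1/p_*).\tag{2}$$

*If its fitted odds exceed $\kappa$, then $y^*$ is the Bayes label.*

The proof is in Appendix A. In outline, an optimal $\Phi$ in (1) gives a local function $\Phi(S(y))$ that bounds the 0-1 loss of $y^*$. Its expectation is the same under $q$ and $p$. Under a CRF, the expected number of components of $S(y)$ is at most $\ln(1/p_*)$. For decomposable structures the first step is the bound of Dobra and Fienberg [6].

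### 3.2 Overconfidence of the Hybrid Loss

The hinge term reduces the overconfidence in proportion to its weight.

**Theorem 2.** *Let $\alpha\in(0,1]$ and let $p\propto e^f$ be the $\alpha$-fit to $q$.*

1. *If $M(f,y^*)>1$, then $1-q_*\le\alpha\kappa\ln(1/p_*)$. If in addition the fitted odds exceed $\alpha\kappa$, then $y^*$ is the Bayes label.*
2. *If $\kappa=1$, then whatever the margin, $p_*>1/2$ implies that $y^*$ is the Bayes label, and $p_*>e^{-1/2}$ implies $q_*>1/2$.*

This is also proved in Appendix A. The margin condition in the first part holds whenever the fitted odds exceed $e$. The theorem suggests a choice of mixture parameter that depends only on the graph. With $\alpha\le1/\kappa$, a prediction with margin above one has true error at most $\ln(1/p_*)$, just as on a chain.

### 3.3 Optimality on Every Structure

The proof of Theorem 1 uses only the connectivity of $S(y)$, so one might expect it to be loose on most graphs. In fact its constant is never loose.

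**Theorem 3.** *Fix any structure $\mathcal C$, any $\alpha,t\in(0,1]$, and any $\beta$ with*

$$0<\beta<1-\frac{t}{\alpha\kappa}.$$

*If $\alpha<1$, assume also that $\beta\ge e/(1+e)$. Then there are alphabets, a label $y^*$ and a distribution $q$ whose $\alpha$-fit $p$ satisfies*

$$p_*>\beta\qquad\text{and}\qquad q_*\le1-t .$$

Letting $t\to0$ shows that the constants $\kappa$ and $\alpha\kappa$ in the error bounds of Theorems 1 and 2 are optimal. Taking $t=1$ shows that a label of true probability *zero* can have fitted odds arbitrarily close to $\kappa-1$. The odds needed to certify the Bayes label therefore lie in $[\kappa-1,\kappa]$. For the hybrid loss they lie in $[\alpha\kappa-1,\alpha\kappa]$ whenever $\alpha\kappa>1+e$.

The proof is in Appendix B. The dual of (1) provides two matching distributions of the set $S(y)$. One is often empty and the other rarely is. The difficulty is to make the first of them a maximum likelihood fit. We attach extra coordinates to the alphabets, subject to constraints modulo 3, so that each component of $S(y)$ carries a large entropy cost that cannot be seen in any factor marginal. Among matching distributions, the fit then nearly minimises the expected number of components.

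### 3.4 A Bound for Learned Models

A trained model is only an approximate fit. Let $D$ be a distribution over observations and labels with positive conditionals $q_x$, and let $p_x$ be their $1$-fits. Let $\hat p_x$ be any CRF with structure $\mathcal C$, however it is parametrised or trained. Its excess log loss over the best model *with the same structure* is $\mathcal E=\mathbb E_D\ln\big(p_x(y)/\hat p_x(y)\big)$.

**Corollary 4.** *For every $\gamma>0$,*

$$\mathbb P_x\Big[\hat p_x(y)>\tfrac{\kappa}{\kappa+1}+\gamma\ \text{ for some $y$ that is not the Bayes label of } q_x\Big]\le\frac{\mathcal E}{2\gamma^2}.$$

*Proof.* The function $\ln(p_x/\hat p_x)$ is local and $p_x$ matches $q_x$, so $\mathcal E=\mathbb E_x\mathrm{KL}(p_x\|\hat p_x)$. On the stated event Theorem 1 gives $p_x(y)\le\kappa/(\kappa+1)$, and hence $\mathrm{KL}(p_x\|\hat p_x)\ge2\gamma^2$ by Pinsker's inequality. Markov's inequality completes the proof. ∎

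The bound depends on neither the number of labels nor the distance from $q_x$ to the model.

## 4 Examples

The calibration of structured models has been measured empirically [13]. Here we determine the worst case for common structures. A *pairwise* structure is one whose factors are the edges of a graph.

**Theorem 5.** *A structure has $\kappa=1$ if and only if it is decomposable. For pairwise structures the following hold.*

| Graph | Overconfidence constant |
|---|---|
| Cycle on $n\ge3$ sites | $\kappa=2-2/n$ |
| Complete graph on $n\ge2$ sites | $\kappa=\lfloor(n+1)^2/4\rfloor/n$ |
| $a\times b$ grid, $a\ge2$, $b\ge3$ | $1+\lfloor a/2\rfloor(b-2)/3\le\kappa\le\lceil ab/2\rceil$ |

The proof is in Appendix C. Together with Theorems 1 and 3 this characterises decomposable structures. They are exactly those on which the log loss of the $1$-fit at a label always bounds the true error of that label.

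### 4.1 Chains and Trees

On a chain of any length, a dominant label of the fit is the Bayes label, for every $q$ and every $\alpha\in(0,1]$. The following examples, for $\alpha=1$, show the limits of this guarantee. Each can be made positive by adding a little uniform noise.

**The thresholds are sharp.** On a chain of three sites, let the middle site be constant. Let the two ends equal $00$, $01$ and $10$ with probabilities $\frac12-2\varepsilon$, $3\varepsilon$ and $\frac12-\varepsilon$. The fit makes the ends independent. For small $\varepsilon$ it predicts $00$ with probability close to $1/2$, while the Bayes label is $10$.

Next, let $m$ binary sites be separated by constant ones, and let them equal $1$ on disjoint events of probability $1/(2m)$ each. The all-zero label has $q_*=1/2$ and $p_*=(1-\frac1{2m})^m\to e^{-1/2}$.

**The converse fails.** Give $00\cdots0$ probability $1-\varepsilon$, give $22\cdots2$ probability $\varepsilon/2$, and give each of $0101\cdots$ and $1010\cdots$ probability $\varepsilon/4$. The fitted chain assigns $\varepsilon/2$ to $22\cdots2$. To the Bayes label it assigns

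$$(1-\varepsilon)\Big(\frac{1-\varepsilon}{1-3\varepsilon/4}\Big)^{n-2},$$

which tends to zero as $n$ grows.

The diagnostic used in [16] is thus one-sided. To the extent that the CRF is close to the best chain (§3.4), the sentences on which it reports a dominant label are tagged optimally. The remaining sentences may well have a dominant label too.

### 4.2 Models with Loops

A single loop does little harm, since on any cycle $p_*\ge2/3$ certifies the Bayes label. Small treewidth is no protection, however. The $2\times b$ ladder underlies factorial CRFs for joint tagging and chunking [18]. It has treewidth two, yet $\kappa\ge(b+1)/3$, so a dominant label of the fit can be impossible once $b\ge6$. On a $256\times256$ grid, an impossible label can have fitted probability above $0.9999$.

Theorem 3 uses large alphabets, but the effect also occurs with binary ones.

**Proposition 6.** *Consider binary sites and the pairwise structure of the complete bipartite graph $K_{2,N}$. For every $\eta>0$ there is a distribution $q$ with $q_*\le\eta$ whose $1$-fit has $p_*\ge1-O(\ln N/N)$. The implied constant is absolute.*

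The construction is given in Appendix C.

## 5 Conclusion and Discussion

We have determined how overconfident a misspecified CRF can be about a whole label. On each structure the optimal constant is the value of the linear program (1), and the hybrid loss multiplies it by $\alpha$ for confident predictions. Reading dominance off a fitted model certifies the Bayes label on decomposable structures. On ladders and grids, the odds required for the same conclusion grow linearly with the size of the label.

### 5.1 Future Work

We have located the certifying odds only to within an additive one. In particular, we have not determined which structures with $1<\kappa\le2$ admit the threshold $p_*>1/2$. Theorem 2 also leaves out hybrid fits with margin at most one on structures with loops. Finally, we do not know the optimal constant for a fixed alphabet size, or the complexity of computing $\kappa$.

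## A Proofs of the Upper Bounds

Suppose that $S(y)$ has components $K_1,\dots,K_j$. Let $y^{(i)}$ agree with $y$ on $K_i$ and with $y^*$ elsewhere. Since a factor meets at most one component, every local $f$ satisfies

$$f(y)-f(y^*)=\sum_i\big(f(y^{(i)})-f(y^*)\big).\tag{3}$$

This is the usual representation of a Gibbs measure as a polymer system [7]. The weaker inequality in the next lemma is a polymer form of the closure theorem of [2]. We need the stronger one and give a direct proof.

**Lemma 7.** *Let $p$ be a CRF, let $v$ be a site and put $a=\mathbb P_p[y_v\ne y_v^*]$. Then*

$$\mathbb E_p\,c(S(y))\le\ln(1/p_*)+\ln(1-a)+a\le\ln(1/p_*).$$

*Proof.* Put $w(S)=\mathbb P_p[S(y)=S]/p_*$. By (3), $w$ is multiplicative over components. For $W\subseteq V$ let

$$Z(W)=\sum_{S\subseteq W}w(S),\qquad N(W)=\sum_{S\subseteq W}c(S)w(S).$$

We show by induction that $N(W)\le Z(W)\ln Z(W)$. This is clear for $W=\emptyset$.

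Take $u\in W$ and write $W'=W\setminus\{u\}$. For a connected set $K$ with $u\in K\subseteq W$, let $W_K\subseteq W'$ be obtained from $W$ by removing $K$ and its neighbours. Splitting according to the component that contains $u$ gives

$$Z(W)=Z(W')+\sum_Kw(K)Z(W_K),$$

$$N(W)=N(W')+\sum_Kw(K)\big(Z(W_K)+N(W_K)\big).$$

The induction hypothesis and $Z(W_K)\le Z(W')$ yield

$$\frac{N(W)}{Z(W)}\le\ln Z(W')+1-\frac{Z(W')}{Z(W)}\le\ln Z(W),$$

where the last step is $1-x\le-\ln x$. This completes the induction. The lemma is the last display with $W=V$ and $u=v$, since $Z(V)=1/p_*$ and $Z(V\setminus\{v\})=(1-a)/p_*$. ∎

**Lemma 8.** *Let $f$ be local, let $p\propto e^f$ and put $m=M(f,y^*)$.*

1. *If $\alpha=1$ or $m>1$, then $p$ is the $\alpha$-fit to $q$ if and only if $q$ matches $\alpha p+(1-\alpha)\delta_{y^*}$.*
2. *Suppose that $0<m\le1$ and that $p$ is the $\alpha$-fit to $q$. Let $R$ be the set of labels with the second highest score. Then $S(y)$ is connected for each $y\in R$, and every local $g\ge0$ with $g(y^*)=0$ satisfies*
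$$\mathbb E_qg\le\alpha\,\mathbb E_pg+(1-\alpha)\,q_*\max_Rg .$$

*Proof.* If $\alpha=1$, or on the open set where $M(f,y^*)>0$, the risk equals

$$\alpha\ln\sum_ye^{f(y)}-\mathbb E_qf+(1-\alpha)\Big(1+f(y^*)-q_*\min\{1,M(f,y^*)\}\Big).$$

In the first case of the lemma the risk is differentiable at $f$. Its derivative along a local $g$ is $\alpha\mathbb E_pg+(1-\alpha)g(y^*)-\mathbb E_qg$. The claim follows by convexity.

In the second case, $f+\varepsilon g$ has margin $m-\varepsilon\max_Rg$ at $y^*$ for small $\varepsilon>0$. The stated inequality says that the right derivative of the risk is non-negative. By (3), a label with $c(S(y))\ge2$ scores at most $f(y^*)-2m$, so it is not in $R$. ∎

**Proof of Theorems 1 and 2.** Let $\Phi$ attain (1). Define the local functions

$$g(y)=\Phi(S(y)),\qquad g_v(y)=g(y)+\mathbf 1[y_v\ne y_v^*].$$

They are non-negative and vanish at $y^*$, and $g\ge1$ elsewhere. By Lemma 7,

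$$1-q_*\le\mathbb E_qg,\qquad\mathbb E_pg\le\kappa\ln(1/p_*).\tag{4}$$

If $y'_v\ne y^*_v$, then $\mathbb E_qg_v\ge1-q_*+q(y')$. Hence $y^*$ is the Bayes label as soon as $\mathbb E_qg_v<1$ for all $v$.

We claim that for $\lambda\in(0,1]$,

$$\frac{p_*}{1-p_*}>\lambda\kappa\quad\Longrightarrow\quad\mathbb E_pg_v<\frac1\lambda\ \text{ for all }v.\tag{5}$$

Lemma 7 gives $\mathbb E_pg_v\le\kappa\ln(1/p_*)+\kappa\ln(1-a)+(\kappa+1)a$. As a function of $a$, the right side is largest at $a=1/(\kappa+1)$. Since $1/p_*<1+1/(\lambda\kappa)$, we obtain

$$\mathbb E_pg_v<1+\kappa\ln\frac{\kappa+1/\lambda}{\kappa+1}\le1+\frac{\kappa}{\kappa+1}\Big(\frac1\lambda-1\Big)\le\frac1\lambda ,$$

which proves (5).

If $\alpha=1$ or $M(f,y^*)>1$, Lemma 8 gives $\mathbb E_qg=\alpha\mathbb E_pg$ and $\mathbb E_qg_v=\alpha\mathbb E_pg_v$. Then (4), and (5) with $\lambda=\alpha$, prove Theorem 1 and the first part of Theorem 2.

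For the second part let $\kappa=1$ and $p_*>1/2$, so that $M(f,y^*)>0$. Both conclusions hold if $q_*>1/2$, so assume $q_*\le1/2$. When the margin is at most one, Lemma 8 shows that $g=1$ and $g_v\le2$ on $R$. Whatever the margin, that lemma therefore gives

$$\mathbb E_qg_v\le\alpha\mathbb E_pg_v+(1-\alpha),\qquad\mathbb E_qg\le\alpha\mathbb E_pg+\tfrac12(1-\alpha).$$

The first bound is below $1$ by (5) with $\lambda=1$, so $y^*$ is the Bayes label. If $p_*>e^{-1/2}$, the second bound and (4) give $1-q_*<1/2$, contrary to our assumption. ∎

## B Proof of Optimality

Every set function has a unique expansion $h(S)=\sum_{U\subseteq S}\hat h(U)$, where $\hat h(U)=\sum_{S\subseteq U}(-1)^{|U\setminus S|}h(S)$. It is local exactly when $\hat h$ vanishes on all sets that lie in no factor.

Call $U\subseteq V$ a *core* if it lies in no factor and $U\setminus T$ is connected for every subset $T$ of a factor, including $T=\emptyset$. Cores are analogues of the atoms in a decomposition by clique separators [19].

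**Lemma 9.** *There is a local $\Lambda$ such that*

$$c(S)=\Lambda(S)+\sum_{\text{cores }U\subseteq S}\hat c(U).$$

*Proof.* Suppose that $U$ lies in no factor and is not a core. Then $U$ is a disjoint union $A\cup B\cup T$, where $T$ lies in a factor, $A$ and $B$ are non-empty, and no edge joins $A$ to $B$. As $T$ is a clique,

$$c(S)=c(S\setminus A)+c(S\setminus B)-c(S\cap T)\qquad\text{for }S\subseteq U.$$

Each term on the right ignores some site of $U$, so $\hat c(U)=0$. ∎

We next build a gadget on a core $U$. It is a parity construction of the kind used in [3] and, for marginals on cyclic hypergraphs, in [1]. Here it must change a partition function while leaving all factor marginals as they were.

Let $E_1,\dots,E_m$ be the distinct maximal sets among the $C\cap U$. They have three properties.

- We have $m\ge3$. Indeed $m\ne1$ since $U$ lies in no factor, and if $m=2$ then removing $E_1\cap E_2$ would disconnect $U$.
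- Each $v\in U$ lies in at least two of them. If it lay only in $E_i$, removing $E_i\setminus\{v\}$ would disconnect $U$.
- For each $i$, the set $U\setminus E_i$ is connected and meets every $E_j$ with $j\ne i$.

A *decoration* of $v\in U$ is a vector $z_v=(z_{v,j})_{j:\,v\in E_j}$ over $\mathbb F_3$ whose entries sum to zero. Let $\Omega_v$ be the set of decorations of $v$, and put $s_j=\sum_{v\in E_j}z_{v,j}$. There are two types of gadget.

- In a *positive* gadget, $\chi_j=3\cdot\mathbf 1[s_j=0]$ for all $j$. We put $\rho=3$.
- In a *negative* gadget, $\chi_j=\frac32\cdot\mathbf 1[s_j\ne0]$ for $j\le3$ and $\chi_j=3\cdot\mathbf 1[s_j=0]$ for $j>3$. We put $\rho=3/4$.

For $S\subseteq U$, define a measure on the decorations of the sites of $S$ by

$$\mu_S(z)=\prod_{v\in S}|\Omega_v|^{-1}\prod_{j:\,E_j\subseteq S}\chi_j .$$

Let $\rho_S=\rho$ if $S=U$, and $\rho_S=1$ otherwise.

**Lemma 10.** *If $T\subseteq E_i$ for some $i$, the marginal of $\mu_S$ on the sites of $S\cap T$ is $\rho_S\,\mu_{S\cap T}$. In particular $\mu_S$ has total mass $\rho_S$.*

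*Proof.* First let $T=E_i$. With $\omega=e^{2\pi\sqrt{-1}/3}$ we can write

$$\chi_j=\sum_{\xi\in\mathbb F_3}b_j(\xi)\,\omega^{\xi s_j}.$$

Here $b_j(0)=1$, and $b_j(\pm1)$ is $1$ for a constraint $s_j=0$ and $-\frac12$ for a constraint $s_j\ne0$. Expand the product of the $\chi_j$ with $j\ne i$ and $E_j\subseteq S$. Its terms are indexed by vectors $(\xi_j)_{j\ne i}$, where we set $\xi_j=0$ if $E_j\not\subseteq S$.

Averaging over $z_v$ for a site $v\in S\setminus E_i$ kills a term unless $\xi_j$ is the same for all $j$ with $v\in E_j$. For $v\in U\setminus(S\cup E_i)$ this condition holds automatically, since those $\xi_j$ are zero. By the third property above, all the $\xi_j$ in a surviving term have a common value $\xi$.

If $S\ne U$, a missing site lies in some $E_j$ with $j\ne i$, by the second property. Hence $\xi=0$ and the marginal is $\mu_{S\cap E_i}$.

If $S=U$, then $\sum_js_j=0$ identically. The marginal is therefore $\mu_{E_i}$ multiplied by

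$$\sum_{\xi\in\mathbb F_3}\omega^{-\xi s_i}\prod_{j\ne i}b_j(\xi).$$

We evaluate this on the support of $\chi_i$. For a positive gadget it equals $3$. For a negative gadget it equals $1+\frac14(\omega+\omega^2)=\frac34$ if $i\le3$, and $1-\frac28=\frac34$ if $i>3$. In each case it equals $\rho$.

Now let $T\subsetneq E_i$ and marginalise further. The only constraint that can remain is $\chi_i$. It averages to $1$ over any $z_v$ with $v\in E_i\setminus T$, because $z_{v,i}$ is uniform by the second property. ∎

We say that two signed measures on $2^V$ *match* if they give the same integral to every local set function.

**Lemma 11.** *Let $r$ be a positive distribution on $2^V$ and let $\eta>0$. There are alphabets, a label $y^*$ and a linear map $\nu\mapsto\bar\nu$ from signed measures on $2^V$ to signed measures on $\mathcal Y$ with the following properties.*

1. *The measure $\bar\nu$ spreads the mass $\nu(S)$ over $\{y:S(y)=S\}$ according to a probability distribution that does not depend on $\nu$.*
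2. *If $\nu$ matches $\nu'$, then $\bar\nu$ matches $\bar\nu'$.*
3. *The distribution $\bar r$ matches a distribution $\tilde p$ that is a product of non-negative functions on the factors and satisfies $\mathbb E_{\tilde p}\,c(S(y))\le\mathbb E_rc+\eta$.*

*Proof.* Let $L$ be large. On each core $U$ with $\hat c(U)<0$, place $\lfloor L|\hat c(U)|/\ln3\rfloor$ positive gadgets. On each core with $\hat c(U)>0$, place $\lfloor L\hat c(U)/\ln\frac43\rfloor$ negative gadgets. Let $P(S)$ be the product of the numbers $\rho$ over the gadgets whose core lies in $S$. By Lemma 9,

$$\big|\ln P(S)+L\,c(S)-L\Lambda(S)\big|\le B,\qquad\text{where }B=2^n\ln3.\tag{6}$$

The alphabet at $v$ consists of a symbol $0$, together with all tuples that give one decoration of $v$ for each gadget whose core contains $v$. If there is no such gadget, there is one empty tuple. Let $y^*$ be the all-zero label.

Let $\mu(y)$ be the product over the gadgets of $\mu_{S(y)\cap U}$, each evaluated at the decorations that $y$ gives for that gadget. Then $\mu$ is a product of non-negative functions on the factors. By Lemma 10 its total on $\{y:S(y)=S\}$ is $P(S)$. Define

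$$\bar\nu(y)=\nu(S(y))\,\frac{\mu(y)}{P(S(y))}.$$

This has the first property. By Lemma 10, the conditional law of $y_C$ given $S(y)=S$ depends only on $S\cap C$. This gives the second property.

Let $r_L$ maximise $H(r')+\mathbb E_{r'}\ln P$ over the distributions $r'$ that match $r$, where $H$ is the entropy. Since $r$ is positive and the entropy has infinite slope at the boundary, $r_L$ is positive. Lagrange multipliers then give $r_L=Pe^{\Psi}$ with $\Psi$ local. Thus

$$\tilde p(y):=\bar r_L(y)=\mu(y)\,e^{\Psi(S(y))}$$

has the required product form, and it matches $\bar r$.

Finally, compare the objective at $r_L$ and at $r$. Using (6), $0\le H\le n\ln2$ and $\mathbb E_{r_L}\Lambda=\mathbb E_r\Lambda$, we get

$$\mathbb E_{r_L}c\le\mathbb E_rc+\frac{n\ln2+2B}{L}.$$

Taking $L$ large gives the third property. ∎

**Proof of Theorem 3.** The program (1) minimises $K$ over local $\Phi$ with $\Phi(\emptyset)=0$, subject to $1\le\Phi\le K$ on non-empty connected sets. Linear programming duality provides non-negative measures $\sigma$ and $\pi$ on those sets, of total masses $\kappa$ and $1$, that give the same integral to every such local function. Hence

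$$d=\sigma-\pi-(\kappa-1)\delta_\emptyset$$

matches the zero measure.

Choose $s>t$ such that $\theta=s/(\alpha\kappa)$ satisfies $1-\theta>\beta$. Let $\eta>0$ be small and let $u$ be uniform on $2^V$. Apply Lemma 11 to

$$r=(1-\eta)\big((1-\theta)\delta_\emptyset+\theta\pi\big)+\eta u .$$

Since $\mathbb E_rc\le\theta+n\eta$, and $c(S(y))\ge1$ for $y\ne y^*$, we have $\tilde p(y^*)\ge1-\theta-(n+1)\eta$.

Replace the zero values in the factors of $\tilde p$ by a small enough positive number and normalise. This gives a CRF $p$ with $p\ge(1-\eta)\tilde p$ everywhere. For small $\eta$ it has $p_*>\beta$.

Put $\nu=\alpha r+(1-\eta)\alpha\theta\,d$. This measure matches $\alpha r$, so $\bar\nu$ matches $\alpha\tilde p$. On non-empty sets, $\nu\ge(1-\eta)\alpha\theta\,\sigma$. Define

$$q_1=\alpha p+(1-\alpha)\delta_{y^*},\qquad q_2=q_1+(1-\eta)(\bar\nu-\alpha\tilde p).$$

The signed measure $q_2$ matches $q_1$, and in particular has total mass one. Away from $y^*$ we have $q_2\ge(1-\eta)\bar\nu\ge0$. Its mass away from $y^*$ is therefore at least $(1-\eta)^2\alpha\theta\kappa=(1-\eta)^2s$, which is at least $t$ for small $\eta$.

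If $q_2(y^*)\ge0$, let $q=q_2$. Otherwise let $q$ be the convex combination of $q_1$ and $q_2$ that vanishes at $y^*$. In both cases $q$ is a distribution that matches $q_1$ and has $q_*\le1-t$.

If $\alpha<1$, then $p_*>e/(1+e)$, so the margin of $y^*$ exceeds one. The first part of Lemma 8 now shows, for every allowed $\alpha$, that $p$ is the $\alpha$-fit to $q$. ∎

## C Proofs for the Examples

**Proof of Theorem 5.** We write $e(S)$ for the number of edges of $G$ inside $S$.

*Decomposable structures.* By (1), $\kappa=1$ if and only if $c$ is local. Suppose that $\mathcal C$ is decomposable. A chordal graph has an ordering in which the earlier neighbours of each site form a clique [11]. Adding the sites of $S$ in this order never merges two components. Thus $c(S)$ counts the sites of $S$ that have no earlier neighbour in $S$. Each site lies in a common factor with its earlier neighbours, so $c$ is local.

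Suppose that $\mathcal C$ is not decomposable. Then there is a set $U$, lying in no factor, that is either a clique or an induced cycle of length at least four. For $S\subseteq U$ we have $c(S)=\mathbf 1[S\ne\emptyset]$ in the first case and $c(S)=|S|-e(S)+\mathbf 1[S=U]$ in the second. In both cases $\hat c(U)=\pm1$, so $c$ is not local.

*Cycles.* The function $\Phi(S)=|S|-\frac{n-1}{n}e(S)$ equals $1$ on $V$ and $1+\frac{j-1}{n}$ on an arc of $j\le n-1$ sites. So $\kappa\le2-2/n$. Conversely, every pairwise $\Phi$ with $\Phi(\emptyset)=0$ satisfies

$$\sum_v\Phi(V\setminus\{v\})=\sum_v\Phi(\{v\})+(n-2)\Phi(V),$$

as one checks on indicators of sites and of edges. Hence $n\kappa\ge2n-2$.

*Complete graphs.* By averaging over permutations we may assume that $\Phi$ depends only on $j=|S|$. Then $\Phi/j$ is affine in $j$. It is at least $1$ at $j=1$ and at least $1/n$ at $j=n$. Thus $\Phi\ge j(n+1-j)/n$ for $1\le j\le n$. This lower bound is itself local and at least $1$ on that range, so $\kappa$ is its maximum.

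*Grids.* The grid has a Hamiltonian path, so its sites can be covered by $\lceil ab/2\rceil$ edges. Counting those that meet $S$ gives the upper bound.

For the lower bound we partition $V$ into three sets. Let $A$ consist of column $1$ and the sites of the odd rows outside column $b$. Let $X$ consist of column $b$ and the sites $(i,j)$ with $i$ even, $2\le j\le b-1$ and $b-j$ even. Let $X'$ consist of the remaining sites. The sets $A$, $A\cup X$, $A\cup X'$ and $X\cup X'$ are connected, while

$$c(X)+c(X')=1+\lfloor a/2\rfloor(b-2).$$

Every pairwise $\Phi$ with $\Phi(\emptyset)=0$ satisfies

$$\Phi(A\cup X)+\Phi(A\cup X')+\Phi(X\cup X')=\Phi(A)+\Phi(X)+\Phi(X')+\Phi(V).$$

Hence $3\kappa\ge3+\lfloor a/2\rfloor(b-2)$. ∎

**Proof of Proposition 6.** We may assume that $N$ is large and $\eta\le1/N$. Let $k$ be the largest integer with $N-k\ge2k\log_2k$, so that $k$ is of order $N/\ln N$. Put $\varepsilon=2/(k-1)$.

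Write $(i,j)\in\{0,1\}^2$ for the values of the two sites of degree $N$. Divide the other sites into $k$ of type I and $N-k$ of type II. Define $\tilde p$ by multiplying the following weights:

- $a^ib^j$, where $a,b>0$ are chosen below;
- $k^{2(i+j-1)z}$ for each site of type I with value $z$;
- $\mathbf 1[z\le i]\,\mathbf 1[z\le1-j]$ for each site of type II with value $z$.

These are products of pairwise terms. The total weights of the four values of $(i,j)$ are

$$W_{00}=(1+k^{-2})^k,\quad W_{10}=2^Na,\quad W_{01}=2^kb,\quad W_{11}=(1+k^2)^kab .$$

Choose $a$ and $b$ so that $W_{10}=W_{01}=\varepsilon W_{00}$. The choice of $k$ gives $W_{00}W_{11}\le W_{10}W_{01}$, so $W_{11}\le\varepsilon^2W_{00}$. The all-zero label $y^*$ has weight $1$, and therefore

$$\tilde p(y^*)\ge(1+\varepsilon)^{-2}(1+k^{-2})^{-k}=1-O(1/k).$$

Let $P_{00}$ be the probability of $(i,j)=(0,0)$ and put $h=\varepsilon P_{00}/2$. For each site of degree two, consider the joint table of $(i,j,z)$. Move mass $h$ from each of the cells $(1,0,z_0)$ and $(0,1,z_0)$ to the cells $(0,0,z_0)$ and $(1,1,z_0)$ respectively. Here $z_0=1$ for type I and $z_0=0$ for type II. The cells that lose mass hold at least $h$, and no edge marginal changes.

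All the new tables have the same $(i,j)$ marginal, so they can be joined into one distribution using any coupling given $(i,j)$. Given $(i,j)=(0,0)$, each of the $k$ sites of type I now equals $1$ with probability at least $h/(P_{00}+h)=1/k$. We couple them so that at least one always does. The resulting distribution $\tilde q$ matches $\tilde p$ and has $\tilde q(y^*)=0$.

As in Appendix B, soften the zero weights to obtain a CRF $p\ge(1-\eta)\tilde p$. Then $q=p+(1-\eta)(\tilde q-\tilde p)$ is a distribution that matches $p$, so $p$ is its $1$-fit. It satisfies $q_*\le\eta$, while $p_*\ge1-O(1/k)$. ∎
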